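# CROSS-VALIDATION FOR SIMEX BANDWIDTH CHOICE IN ERRORS-IN-VARIABLES REGRESSION: a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**WARNING:**

This note concerns Theorem 3.2 of the technical supplement by Delaigle and Hall (2008b), called DH below. That theorem is false as printed, and we prove a corrected version.

Under the hypotheses of DH, including two that they use without listing, we show that cross-validation approximates integrated squared error. Both of their conclusions follow once the variance constant is corrected and a tail condition is placed on the characteristic function of the error. The condition holds for every symmetric error satisfying their polynomial decay assumption. Counterexamples show that the constant must be changed, and that without some extra condition no deterministic formula can work.

The argument replacing the nine steps of DH is in section A.2. It rests on two lemmas proved in section A.1.

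## 1. METHODOLOGY

**1.1. Model.** We observe $n$ independent copies $(W_i,Y_i)$ of
$$W=X+U,\qquad Y=g(X)+V,$$
where $X,U,V$ are independent, $E(V)=0$, and $U$ has a known density $f_U$. The SIMEX method of Delaigle and Hall (2008a) simulates further independent copies $U^*,U^{**}$ of $U$, and forms $W^*=W+U^*$ and $W^{**}=W^*+U^{**}$.

The three levels of contamination can be treated together. Fix $j\in\{0,1,2\}$, and let $(Z,S)$ be $(X,W)$, $(W,W^*)$ or $(W^*,W^{**})$, respectively. In each case $S-Z$ is distributed as $U$ and is independent of $(Z,Y)$. Write $f$ and $f_S$ for the densities of $Z$ and $S$, and put
$$m(x)=E(Y\mid Z=x),\qquad a=mf.$$
Thus $m$ is the function $g_j$ of DH.

**1.2. Estimator.** For a kernel $K$, with $K^{\rm Ft}(t)=\int e^{itx}K(x)\,dx$, and a bandwidth $h$, let
$$L(x)=\frac1{2\pi}\int e^{-itx}\,\frac{K^{\rm Ft}(ht)}{f_U^{\rm Ft}(t)}\,dt,\qquad \lambda(h)=h\int L^2. \tag{1.1}$$
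In the notation of DH, $L(x)=h^{-1}K_U(x/h)$. The estimator of Fan and Truong (1993) is $\hat m=\hat a/\hat f$, where
$$\hat a(x)=\frac1n\sum_iY_i\,L(x-S_i),\qquad \hat f(x)=\frac1n\sum_iL(x-S_i).$$
A subscript $-i$ means that the $i$th term is deleted from both sums, the divisor remaining $n$.

**1.3. Cross-validation criteria.** Given a weight $p$, a sample of triples $\xi_i=(Z_i,S_i,Y_i)$ yields the score
$${\rm CV}(h)=\frac1n\sum_i\{Y_i-\hat m_{-i}(Z_i)\}^2\,p(Z_i). \tag{1.2}$$
Repeating the simulation $B$ times gives $B$ identically distributed samples, which share the same $Y_i$. Let ${\rm CV}_j$ be the average of their scores, with $B=1$ if $j=0$. Let $\hat h_j$ minimize ${\rm CV}_j$ over a set $\mathcal H=\mathcal H(n)$ of candidate bandwidths.

## 2. OVERVIEW OF THEORETICAL PROPERTIES

**2.1. Squared-error formulae.** Put $\langle u_1,u_2\rangle=\int u_1u_2\,fp$ and $\|u\|^2=\langle u,u\rangle$. Let ${\rm ISE}_j(h)$ be the average of $\|\hat m-m\|^2$ over the $B$ samples. Define
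$$v=\frac{\lambda(h)}{nh}=\frac1n\int L^2,\qquad \rho=v+h^4 .$$
The asymptotic mean integrated squared error, derived in Step (IV) below, is
$${\rm AMISE}_j(h)=A_j(h)\,v+B_j\,h^4 . \tag{2.1}$$
Here $B_j=\frac14\kappa_2^2\|q\|^2$, with $\kappa_2=\int x^2K(x)\,dx$ and $q=m''+2m'f'/f$, and
$$A_j(h)=\frac{\int L^2\Lambda}{\int L^2},\qquad \Lambda(u)=\int E\big[\{Y-m(x)\}^2\bigm|S=x-u\big]\,f_S(x-u)\,\frac{p(x)}{f(x)}\,dx. \tag{2.2}$$
Let $h_j$ be a minimizer of (2.1).

**2.2. Properties of cross-validation bandwidths.** The theorem of DH asserts that, for some $T$ not depending on $h$,
$${\rm CV}_j(h)=T+\{1+o_p(1)\}\,{\rm AMISE}_j(h)\quad\text{uniformly in }h\in\mathcal H, \tag{2.3}$$
$$\hat h_j/h_j\to1\quad\text{in probability}. \tag{2.4}$$
There are two difficulties. First, DH have the constant $A={\rm var}(V)\int p$ in place of $A_j(h)$. That is the value for error-free data. Secondly, their hypotheses allow a narrow band of frequencies to carry nearly all the variance, and then integrated squared error remains random to first order.

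**2.3. Method of proof.** DH expand the ratio $\hat a_{-i}/\hat f_{-i}$ inside (1.2). This produces several multiple sums, each needing bounds on moments of all orders; see their (A.52) and Steps (VIII) and (IX). The error-free analogue of their theorem is due to Härdle and Marron (1985).

We do not expand the ratio in (1.2). Deleting one observation moves the estimator by an amount of order $v\lambda^{-1/2}$. Because the problem is ill-posed, $\lambda$ diverges polynomially, and so this amount is negligible relative to $\rho$. A single stability inequality then compares the whole of (1.2) with integrated squared error.

The stability approach to leave-one-out estimates goes back to Devroye and Wagner (1979), among others; see Bousquet and Elisseeff (2002) and the survey by Lei (2025). Avelin and Viitasaari (2022) use it for kernel estimators. Our Lemma A.1, with its proof, is a moment version of an inequality of Bousquet, Klochkov and Zhivotovskiy (2020), who built on Feldman and Vondrák (2019). A version of this kind appears in Yuan and Li (2023). Lemma A.2 is the standard lattice argument, used also by DH, and the martingale in Step (IV) is that of Hall (1984).

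## 3. MAIN THEOREMS

We use the following conditions. Each is assumed by DH, apart from the harmless normalization $\int K=1$.

> $(1+x^2)K(x)$ is integrable, $\int K=1$, and $K^{\rm Ft}$ has compact support; $f_U$ is bounded and $f_U^{\rm Ft}$ has no real zero; and $C_1h^{-C_2}\le\lambda(h)\le C_3h^{-C_4}$ on $(0,1]$, for positive constants $C_1,\dots,C_4$. (3.1)

> $g$ is bounded; $V$ has finite moments of all orders and positive variance; $p$ is bounded and nonnegative, $\int p>0$, and the support of $p$ is a compact interval $\mathcal C$; $f$ is bounded, has two continuous derivatives, and is positive on $\mathcal C$. (3.2)

> $\sup_{h\in\mathcal H}(h+v)=O(n^{-\epsilon})$ for some $\epsilon>0$, and $B$ grows at most polynomially in $n$. (3.3)

We also record two conditions on which DH rely tacitly, in defining $B_j$ and in their bias expansion (A.27):

> $\int xK(x)\,dx=0$, and $m$ has two continuous derivatives on a neighborhood of $\mathcal C$. (3.4)

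Their moment conditions on $X$ and $U$, and their requirement that $B\to\infty$, are not needed.

To pass from ISE to AMISE we prevent any narrow band of frequencies from dominating, by asking that, for some $\delta>0$,
$$\sup_t|L^{\rm Ft}(t)|^2=O(n^{1-\delta}\rho)\quad\text{uniformly in }h\in\mathcal H. \tag{3.5}$$
This holds whenever $|f_U^{\rm Ft}(t)|\asymp(1+|t|)^{-\alpha}$ with $\alpha>0$, since the left side is then $O(h^{-2\alpha})=O(\lambda)=O(nh\rho)$. In particular it holds under the polynomial decay assumption (2.6) of DH, that $|f_U^{\rm Ft}(t)|\sim{\rm const.}\,|t|^{-\alpha}$.

**Theorem 3.1.** *Assume* (3.1)–(3.4). *There is a random variable $T$, not depending on $h$, such that, uniformly in $h\in\mathcal H$:*

(a) ${\rm CV}_j(h)=T+{\rm ISE}_j(h)+o_p(\rho)$;

(b) *if* (3.5) *holds, then* ${\rm CV}_j(h)=T+{\rm AMISE}_j(h)+o_p(\rho)$.

Part (b) is the corrected form of (A.60), the last formula in the proof of DH. It gives their two conclusions whenever the variance has the shape that they attribute to it. A sufficient condition is that, for some $\alpha>0$ and some real $\mu$,
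$$t^\alpha e^{-i\mu t}f_U^{\rm Ft}(t)\ \text{ has a finite nonzero limit as }t\to+\infty. \tag{3.6}$$
For symmetric $U$ this is just their polynomial decay assumption. It also covers gamma errors, centered or not.

**Theorem 3.2.** *Assume* (3.1)–(3.4), *that $B_j>0$, and that $h_j\in\mathcal H$ for large $n$.*

(a) *If* (3.5) *holds and $\liminf_{h\to0}A_j(h)>0$, then* (2.3) *holds and ${\rm AMISE}_j(\hat h_j)/{\rm AMISE}_j(h_j)\to1$ in probability.*

(b) *If, in addition, $A_j(h)\lambda(h)\sim ch^{-2\alpha}$ as $h\to0$, for some $c,\alpha>0$, then* (2.4) *holds.*

(c) *Condition* (3.6) *implies all the provisos in* (a) *and* (b), *and under it $A_j(h)\to\Lambda(-\mu)>0$.*

DH also require the optimal bandwidth to lie in $\mathcal H$. With their formula this forces $B_j>0$, for otherwise $h=1$ would eventually beat every member of $\mathcal H$. The form of the limiting variance in (c) is familiar from Fan and Truong (1993).

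We do not claim that the provisos in Theorem 3.2 are the weakest possible. The last theorem shows that they cannot simply be dropped. Write $h_j^\circ$ for the minimizer of the formula $Av+B_jh^4$ of DH.

**Theorem 3.3.** *Each of the following occurs in a model satisfying* (3.4) *and all the hypotheses of Theorem 3.2 of DH.*

(a) *The error $U$ is Laplace, and $\hat h_0/h_0^\circ$ converges in probability to a constant greater than* 1.

(b) *No nonrandom sequence $h(n)$ satisfies $\hat h_0/h(n)\to1$ in probability. Moreover, no nonrandom functions $M_n$ satisfy ${\rm CV}_0(h)=T+M_n(h)+o_p(\rho)$ uniformly in $\mathcal H$, with $T$ free of $h$.*

## APPENDIX – DERIVATIONS OF THE RESULTS

### A.1. Two lemmas

Write $|F|_r=(E|F|^r)^{1/r}$, where $r\ge2$. The letter $C$ denotes constants that may depend on $r$, but not on $n$, $h$ or $x$. We use two classical inequalities (Hall and Heyde, 1980, Chapter 2). For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give
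$$\Big|\sum d_i\Big|_r\le C\Big(\sum|d_i|_r^2\Big)^{1/2}. \tag{A.1}$$
For independent, centered $d_i$, Rosenthal's inequality is
$$\Big|\sum d_i\Big|_r\le C\Big(\sum Ed_i^2\Big)^{1/2}+C\Big(\sum E|d_i|^r\Big)^{1/r}. \tag{A.2}$$

**Lemma A.1.** *Let $F_1,\dots,F_n$ be functions of independent variables $\xi_1,\dots,\xi_n$, and let $E_J$ denote integration over the $\xi_k$ with $k\in J$. Suppose that $E_{\{i\}}F_i=0$ and $|F_i|_r\le\nu_1$. Suppose also that, for $k\ne i$, there is a variable $F_{ik}$ not involving $\xi_k$ with $|F_i-F_{ik}|_r\le\nu_2$. Then*
$$\Big|\frac1n\sum_iF_i\Big|_r\le C\,(n^{-1/2}\nu_1+\nu_2\log n).$$

*Proof.* The operators $E_J$ commute and are contractions for $|\cdot|_r$. Hence $|F_i-E_{\{k\}}F_i|_r\le2\nu_2$ for $k\ne i$. Integrating out one variable at a time gives a reversed martingale, so by (A.1),
$$|F_i-E_JF_i|_r\le C\,(\#J)^{1/2}\nu_2\qquad\text{if }i\notin J. \tag{A.3}$$

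For $0\le l\le l_0=\lceil\log_2n\rceil$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^l$, the last possibly shorter. Let $I_l(i)$ be the block containing $i$, and put $F_i^l=E_{I_l(i)\setminus\{i\}}F_i$. Then $F_i^0=F_i$. The variables $F_i^{l_0}=E(F_i\mid\xi_i)$ are independent and centered, so their sum has norm at most $Cn^{1/2}\nu_1$.

For $l<l_0$, (A.3) with $J=I_{l+1}(i)\setminus I_l(i)$ gives $|F_i^l-F_i^{l+1}|_r\le C2^{l/2}\nu_2$. Fix a block of level $l$, and condition on the variables outside it. For $i$ in the block, $F_i^l-F_i^{l+1}$ is then a centered function of $\xi_i$ alone. By (A.1), the sum of these differences over the block has norm at most $C2^l\nu_2$. Add over the at most $2n/2^l$ blocks, and then over $l<l_0$. ∎

**Lemma A.2.** *For each $n$, let $F$ be a random function, and $w\ge n^{-c}$ a nonrandom function, on a subset of a fixed bounded region of $\mathbb R$ or $\mathbb R^2$, where $c>0$. Suppose that $|F(z)|_r\le Cw(z)$ for every $r$, and that $F$ has a Lipschitz constant with mean $O(n^c)$. Then, for all $\gamma,k>0$,*
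$$P\big(\sup|F|/w>n^\gamma\big)=O(n^{-k}).$$

*Proof.* Cut the domain into polynomially many cells of diameter at most $n^{-2c-k}$. In each cell choose a point where $w$ is at most twice its infimum over the cell. By Markov's inequality, two things hold with probability $1-O(n^{-k})$. The Lipschitz constant is at most $n^{c+k}$, and (taking $r$ large) $|F|\le n^{\gamma/2}w$ at all chosen points. On that event $|F|\le(2n^{\gamma/2}+1)w$ everywhere. ∎

Since $k$ is arbitrary, the conclusion holds simultaneously for all $B$ samples, however they depend on one another.

### A.2. Proof of Theorem 3.1

We work with one sample and take $n$ large. All $o_p$ and $O_p$ terms are uniform in $h\in\mathcal H$, in $x\in\mathcal C$, and over the $B$ samples, so the theorem will follow by averaging.

Put $R_i=1+|Y_i|$. Since $g$ and $f_U$ are bounded and $V$ is independent of $S$, the functions $m$, $f_S$ and $E(R_i^r\mid S_i)$ are bounded. Expanding the square in (2.2) writes $\Lambda$ as a sum of convolutions of integrable functions with bounded ones. Hence $\Lambda$ is bounded and continuous, and ${\rm AMISE}_j=O(\rho)$.

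*Step (I): Bounds for $L$, $\hat a$ and $\hat f$.* By (3.1) and (3.3), $\lambda$ exceeds a positive power of $n$, and $\rho=O(n^{-\epsilon})$. Since $hv=\lambda/n$, both $h$ and $v$ lie in $[n^{-1},1]$.

The support of $L^{\rm Ft}$ has length $O(h^{-1})$. The Cauchy–Schwarz inequality and Parseval's identity therefore give
$$\beta\equiv n^{-1}\sup|L|\le Cv\lambda^{-1/2}.$$
Also $(\rho/n)^{1/2}=(\rho vh/\lambda)^{1/2}\le\rho\lambda^{-1/2}$. Thus, for some $\eta>0$,
$$\beta+(\rho/n)^{1/2}\le Cn^{-\eta}\rho. \tag{A.4}$$

As $|K^{\rm Ft}|\ge\frac12$ near the origin, the upper bound on $\lambda$ shows that $\int_{-y}^y|f_U^{\rm Ft}|^{-2}$ grows at most polynomially in $y$. The derivative of $K^{\rm Ft}$ is bounded. So, by (1.1), $L$ and its first derivatives in $x$ and $h$ are $O(n^C)$ for $n^{-1}\le h\le1$. Consequently each function to which we apply Lemma A.2 has a Lipschitz constant of order $n^C\max_iR_i^2$, which suffices for that lemma.

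Fourier inversion gives $E\{L(x-S)\mid Z,Y\}=h^{-1}K\{(x-Z)/h\}$. Hence $E\hat a(x)=\int K(u)\,a(x-hu)\,du$, and similarly for $\hat f$. The functions $a$ and $f$ are bounded, and twice continuously differentiable near $\mathcal C$. By Taylor's theorem and dominated convergence, uniformly on $\mathcal C$,
$$E\hat a=a+\tfrac12\kappa_2h^2a''+o(h^2),\qquad E\hat f=f+\tfrac12\kappa_2h^2f''+o(h^2). \tag{A.5}$$
Moreover,
$$\sum_iE|n^{-1}R_iL(x-S_i)|^r\le C\beta^{r-2}v\le C\rho^{r/2}.$$
So (A.2) and (A.5) give
$$|\hat a(x)-a(x)|_r+|\hat f(x)-f(x)|_r\le C\rho^{1/2},\qquad x\in\mathcal C. \tag{A.6}$$
Since $\rho=O(n^{-\epsilon})$, Lemma A.2 yields
$$|\hat a-a|+|\hat f-f|=o_p(1). \tag{A.7}$$

*Step (II): A Lipschitz version of the ratio.* Let $\Phi(y,z)$ be $y/\max(z,\frac12\inf_{\mathcal C}f)$, truncated at $\pm(1+\sup|g|)$. This function is bounded and Lipschitz on $\mathbb R^2$. It equals $y/z$ within a fixed distance of the curve $\{(a(x),f(x)):x\in\mathcal C\}$.

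On $\mathcal C$ put $D=\Phi(\hat a,\hat f)-m$. Define $D_i$ and $D_{ik}$ in the same way, with term $i$, or terms $i$ and $k$, deleted. These functions are uniformly bounded, and by the Lipschitz property, (A.4) and (A.6),
$$|D-D_i|\le CR_i\beta,\qquad |D_i-D_{ik}|\le CR_k\beta,\qquad |D_i(x)|_r\le C\rho^{1/2}. \tag{A.8}$$
All moments of $R_i$ are finite, so $\beta\max_iR_i=o_p(1)$. Together with (A.7), this shows that, with probability tending to one,
$$D=\hat m-m\quad\text{and}\quad D_i=\hat m_{-i}-m\quad\text{on }\mathcal C, \tag{A.9}$$
for all $i$, all $h\in\mathcal H$ and all $B$ samples.

*Step (III): From cross-validation to integrated squared error.* For a bounded function $u$ on $\mathcal C$, let
$$\psi_i(u)=\big[u(Z_i)^2-2\{Y_i-m(Z_i)\}\,u(Z_i)\big]\,p(Z_i)-\|u\|^2 .$$
This has mean zero when $u$ is nonrandom. Put $F_i=\psi_i(D_i)$ and $F_{ik}=\psi_i(D_{ik})$. As $D_i$ does not involve $\xi_i$, we have $E_{\{i\}}F_i=0$. Furthermore,
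$$|F_i-F_{ik}|\le CR_iR_k\beta,\qquad |F_i|\le CR_i\,|D_i(Z_i)|\,p(Z_i)+C\int_{\mathcal C}|D_i| .$$
Conditioning on $\xi_i$ and using (A.8) gives $|F_i|_r\le C\rho^{1/2}$. By Lemma A.1 and (A.4),
$$\Big|\frac1n\sum_iF_i\Big|_r\le C\{(\rho/n)^{1/2}+\beta\log n\}\le Cn^{-\eta}\rho\log n .$$
Lemma A.2 now shows that $n^{-1}\sum_iF_i=o_p(\rho)$.

On the event (A.9) we have the identity
$${\rm CV}(h)=\frac1n\sum_i\{Y_i-m(Z_i)\}^2p(Z_i)+\frac1n\sum_iF_i+\frac1n\sum_i\|D_i\|^2 .$$
The first term does not depend on $h$. By (A.8), the last differs from $\|\hat m-m\|^2$ by at most $C\beta n^{-1}\sum_iR_i=o_p(\rho)$. This proves part (a).

*Step (IV): From integrated squared error to its mean.* Put
$$N=\frac{\hat a-m\hat f}{f}=\frac1n\sum_i\zeta_i,\qquad \zeta_i(x)=\frac{\{Y_i-m(x)\}\,L(x-S_i)}{f(x)} .$$
Since $\hat m-m=Nf/\hat f$, (A.7) gives
$$\|\hat m-m\|^2=\{1+o_p(1)\}\,\|N\|^2 . \tag{A.10}$$
By (A.5), $b\equiv EN=\frac12\kappa_2h^2q+o(h^2)$. By Fubini's theorem, $E\|\zeta_1\|^2=\int L^2\Lambda$. Hence
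$$E\|N\|^2=(1-n^{-1})\|b\|^2+n^{-1}E\|\zeta_1\|^2={\rm AMISE}_j(h)+o(h^4). \tag{A.11}$$

Now assume (3.5), taking $\delta\le\frac12$ without loss of generality. Let $e_i=(\zeta_i-b)/n$, so that $\|e_i\|\le CR_i(\rho/n)^{1/2}$. For nonrandom $u$,
$$\langle u,\zeta_i\rangle=Y_i\int(up)(x)\,L(x-S_i)\,dx-\int(upm)(x)\,L(x-S_i)\,dx .$$
Both integrals are convolutions evaluated at $S_i$. By Parseval's identity and the boundedness of $f_S$ and $E(Y^2\mid S)$,
$$E\langle u,\zeta_i\rangle^2\le C\sup|L^{\rm Ft}|^2\,\|u\|^2 .$$
Therefore (A.2) and (3.5) give, for $r\ge4$ and $k\le n$,
$$\Big|\sum_{i\le k}\langle u,e_i\rangle\Big|_r\le C\big(n^{-\delta/2}+n^{1/r-1/2}\big)\rho^{1/2}\|u\|\le Cn^{-\delta/2}\rho^{1/2}\|u\| . \tag{A.12}$$

Write
$$\|N\|^2-E\|N\|^2=2\sum_i\langle b,e_i\rangle+\sum_i\big(\|e_i\|^2-E\|e_i\|^2\big)+2\sum_k\Big\langle e_k,\sum_{i<k}e_i\Big\rangle .$$
In the norm $|\cdot|_r$, the first sum is $O(n^{-\delta/2}\rho)$ by (A.12), and the second is $O(n^{-1/2}\rho)$ by (A.1). The third is a martingale in $k$. Conditioning on $\xi_k$ and taking $u=e_k$ in (A.12) bounds the norm of each increment by $Cn^{-(1+\delta)/2}\rho$. By (A.1), this sum too is $O(n^{-\delta/2}\rho)$.

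Lemma A.2 gives $\|N\|^2=E\|N\|^2+o_p(\rho)$. Combined with (A.10), (A.11) and part (a), this proves part (b). ∎

### A.3. Proof of Theorem 3.2

(a) Here ${\rm AMISE}_j/\rho$ is bounded away from zero on $\mathcal H$, so Theorem 3.1(b) is (2.3). The second assertion follows from ${\rm CV}_j(\hat h_j)\le{\rm CV}_j(h_j)$.

(b) Put $h=sn^{-1/(2\alpha+5)}$. Uniformly as $h\to0$,
$$n^{4/(2\alpha+5)}\,{\rm AMISE}_j(h)\sim cs^{-2\alpha-1}+B_js^4 .$$
The right side has a unique minimizer $s_0$, and diverges as $s\to0$ or $s\to\infty$. So the value of $s$ corresponding to $h_j$ converges to $s_0$. By (a), the value corresponding to $\hat h_j$ converges to $s_0$ in probability.

(c) Under (3.6) we have $|f_U^{\rm Ft}(t)|\asymp(1+|t|)^{-\alpha}$, so (3.5) holds. The function $J_h(y)=h^{1+\alpha}L(hy-\mu)$ has Fourier transform
$$h^\alpha e^{i\mu t/h}\,K^{\rm Ft}(t)/f_U^{\rm Ft}(t/h).$$
This is uniformly bounded, has fixed compact support, and converges for $t\ne0$. Hence $J_h$ converges in $L^2$, and the limit is nonzero. It follows that $h^{2\alpha}\lambda(h)=\int J_h^2$ has a positive limit, and that
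$$A_j(h)=\int J_h(y)^2\,\Lambda(hy-\mu)\,dy\Big/\int J_h^2\ \to\ \Lambda(-\mu).$$

It remains to show that $\Lambda(-\mu)>0$. We have
$$\Lambda(-\mu)\ge{\rm var}(V)\int E\{f(x+\mu-U)\}\,\frac{p(x)}{f(x)}\,dx,$$
which is positive if $\mu$ lies in the support of $U$. To see that it does, take a smooth, nonnegative, nonzero function $\chi$ supported in $[1,2]$. By (3.6),
$$E\chi^{\rm Ft}\{(U-\mu)/h\}=\int\chi(t)\,e^{-i\mu t/h}f_U^{\rm Ft}(t/h)\,dt$$
is of exact order $h^\alpha$. If $|U-\mu|$ were bounded away from zero, the left side would be $O(h^k)$ for every $k$. ∎

### A.4. Proof of Theorem 3.3

In both examples $X$ is standard normal, $g=\sin$, $V=\pm1$ with equal probabilities, $K^{\rm Ft}(t)=(1-t^2)_+^3$, and $p$ is the indicator of a compact interval. For $j=1,2$ take $B=n$.

For each $j$, the functions $f$ and $m$ are then real analytic, and $f$ is positive with bounded derivatives. Also $B_j>0$. Otherwise $(f^2m')'=f^2q$ would vanish identically, giving $m'={\rm const.}/f^2$. As $m$ and $f$ are bounded, $m$ would be constant. Since $f_U^{\rm Ft}$ has no zero, $g$ would then be constant too.

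**Part (a).** Let $U$ be Laplace, so that (3.6) holds with $\alpha=2$ and $\mu=0$. The set $\mathcal H=[n^{-1/6},n^{-1/10}]$ satisfies (3.3). It eventually contains every $h_j$ and $h_j^\circ$, since these are of order $n^{-1/9}$.

The densities $f_W$ and $f_X$ are continuous and distinct, so we may choose $\mathcal C$ on which $f_W>f_X$. For $j=0$ we then have $\Lambda(0)\ge\int pf_W/f_X>A$. By Theorem 3.2,
$$\hat h_0/h_0^\circ\to\{\Lambda(0)/A\}^{1/9}>1\quad\text{in probability}.$$

**Part (b).**

*Step (I): The error distribution.* Let $d(t)$ be the smaller of 1 and the distance from $|t|$ to $\bigcup_{k\ge k_0}[k!-1,k!+1]$. Put
$$3f_U^{\rm Ft}(t)=e^{-|t|}+d(t)\,(1+t^2)^{-1}+(1+t^2)^{-2}.$$
If $d$ were identically 1, this would describe an equal mixture of a Cauchy law, a Laplace law and the convolution of two Laplace laws.

The notches at $\pm k!$ subtract a continuous, compactly supported function. Its $L^1$ norm and the total variation of its derivative are $O(k!^{-2})$. They therefore change the density by at most $Ck!^{-2}(1+x^2)^{-1}$. For large $k_0$ the Cauchy component absorbs all these changes, so $f_U$ is a probability density bounded by $C(1+x^2)^{-1}$. In particular $E|U|^{1/2}<\infty$. Also $C^{-1}h^{-4}\le\lambda(h)\le Ch^{-8}$ on $(0,1]$.

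Let $\mathcal H$ consist of $h_0^\circ,h_1^\circ,h_2^\circ$ and the points $(l/Q)\,n^{-1/12}$, $1\le l\le Q$, where the fixed integer $Q\ge2$ is chosen below. At the latter points $\rho=O(n^{-1/4})$. By minimality the same is true at each $h_j^\circ$. Thus all the hypotheses of DH hold.

*Step (II): The kernel along a subsequence.* Take $\tau=k!$, $n=\tau^{12}$ and $h=s/\tau$, with $s$ in a compact subset of $(0,\infty)$.

On the set $\big||t|-\tau\big|\le1$, the function $\tau^{-4}L^{\rm Ft}$ equals $3K^{\rm Ft}(s)+o(1)$. On the adjoining unit intervals it tends boundedly to zero. On the earlier notches, of total length $O(k)$, it is $O(k^{-4})$. On the rest of its support, which has length $O(\tau)$ and misses the later notches, it is $O(\tau^{-2})$. Hence, in $L^2$ and uniformly in $s$,
$$\tau^{-4}L(x)=K^{\rm Ft}(s)\cos(\tau x)\,\omega(x)+o(1),\qquad \omega(x)=\frac{6\sin x}{\pi x}. \tag{A.13}$$
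In particular $\tau^4v=(18/\pi)K^{\rm Ft}(s)^2+o(1)$, and $\rho\asymp\tau^{-4}$.

For $y\ge0$, the function $yK^{\rm Ft}(s)^2+B_js^4$ is strictly convex in $s^2$. Its minimizer $s_j(y)\in[0,1)$ solves $3y(1-s^2)^5=B_js^2$, and so increases strictly with $y$. For our kernel $v$ is nonincreasing in $h$, which supplies the lower bound on $v$ needed when $s$ is near zero. It follows that $\tau h_j^\circ\to s_j(18A/\pi)>0$. Thus (A.13) applies at every point of $\mathcal H$.

*Step (III): A random limit.* Take $j=0$. Let $G=n^{-1/2}\sum_i(\gamma_i-E\gamma_i)$, where
$$\gamma_i(x)=\{Y_i-g(x)\}\cos\{\tau(x-W_i)\}\,\omega(x-W_i)/f(x).$$
By (A.5) and (A.13), in the norm $\|\cdot\|$,
$$\tau^2N=\tfrac12\kappa_2s^2q+K^{\rm Ft}(s)\,G+o_p(1).$$
The $\gamma_i$ are uniformly bounded on $\mathcal C$, so by (A.1) each moment of $\Xi=\|G\|^2$ is bounded. The Riemann–Lebesgue lemma gives $E\langle q,G\rangle^2\le E\langle q,\gamma_1\rangle^2\to0$. Neither Theorem 3.1(a) nor (A.10) requires (3.5), and together they give, on the finite set $\mathcal H$,
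$$\tau^4\{{\rm CV}_0(s/\tau)-T\}=\Xi\,K^{\rm Ft}(s)^2+B_0s^4+o_p(1). \tag{A.14}$$

Given the $X_i$ and $U_i$, the variable $\Xi$ is a quadratic polynomial in the signs $V_i$. Write $c_{il}/n$ for the coefficient of $V_iV_l$, where $i<l$. By the Riemann–Lebesgue lemma,
$$c_{12}=\Gamma\cos\{\tau(W_1-W_2)\}+o(1),\qquad \Gamma=\int\omega(x-W_1)\,\omega(x-W_2)\,\frac{p(x)}{f(x)}\,dx,$$
with a bounded remainder. Distinct products of signs are orthonormal, so
$${\rm var}\,\Xi\ \ge\ \binom n2n^{-2}\,Ec_{12}^2\ \to\ \tfrac14E\Gamma^2 .$$
The limit is positive, because $\Gamma$ is continuous in $(W_1,W_2)$ and positive on the diagonal. Since the moments of $\Xi$ are bounded, $\Xi$ has a nondegenerate limit law along a further subsequence.

Subtracting (A.14) at $s=1$ from (A.14) at $s=1/Q$ shows that no nonrandom $M_n$ has the stated property.

Finally, choose $y_1<y_2$ in the support of the limit law, and disjoint compact intervals that are neighborhoods of $s_0(y_1)$ and $s_0(y_2)$. The variable $\Xi$ does not depend on $Q$. If $Q$ is large enough, (A.14) shows that $\tau\hat h_0$ falls in each of the two intervals with probability bounded away from zero. Hence $\hat h_0$ is not asymptotic to any nonrandom sequence. ∎
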